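# Cancel the Paths: A Short Proof of the FlowScope Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does greedy node removal find a good money laundering flow, even though deleting an account can raise the score? For three-layer transfer graphs, Li et al. (2020) bound the score returned by their algorithm FlowScope in terms of the optimum, the camouflage volume and a ratio of set sizes. Their analysis uses two lemmas on node weights. We prove the same bound, with the same constants, by one chain of inequalities that treats every removed account alike. The numerator of the score is a maximum flow minus a charge on each account. Deleting an account cancels only the paths through it and refunds its charge. Two separate examples show that the bound is asymptotically tight for every positive imbalance cost rate, and that its literal four-layer analogue is false.

## Introduction

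Given a graph of transfers from sources, through middle accounts, to destinations, how much can be lost by repeatedly discarding the lightest account? The main theorem of Li et al. (2020) answers this for FlowScope:

$$g(\hat S)\ \ge\ \frac{|M'|}{|S'|}\,\bigl(g(S^*)-\lambda\varepsilon\bigr).$$

Here $\hat S$ is the output, $S^*$ is an optimum, and $S'$ is the current set when the algorithm first removes a node of $S^*$. The set $M'$ is the middle layer of $S'$, the constant $\lambda$ prices imbalance, and $\varepsilon$ measures camouflage.

The obstacle is that node weights are not monotone. They have one formula for outer accounts and another for middle accounts, and the latter depends on whether in-degree or out-degree is larger. Li et al. first bound the weights inside $S^*$ from below. They then carry this bound over to $S'$, with one inequality for each kind of account.

In contrast, we do not track how weights change. We split the numerator of $g$ into a flow and a charge, both of which are monotone. To estimate the effect of a deletion, we reuse what is left of an optimal flow.

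This note offers:

- **A single argument:** The proof has no lemmas on weights and no cases for the removed node. It never asks which degree of an account is larger.
- **The full guarantee:** It covers the original three-layer setting, with arbitrary nonnegative amounts, every $\lambda\ge0$ and any tie-breaking. The bound on laundered money follows at once.
- **Limits of the guarantee:** For $\lambda>0$, neither the leading factor nor the camouflage term can be improved by a constant factor. The bound does not carry over unchanged to four layers.

## Related Work

The metric, the algorithm and both theorems below are due to Li et al. (2020). They also remark that the smaller degree of a middle account is the most money that can pass through it, and our proof builds on that remark. Their detailed proofs are in a supplement that we could not consult, so our comparison is with the lemmas and outline in the conference paper. We know of no other proof of their theorem.

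Greedy peeling for densest subgraphs was analyzed by Charikar (2000). We keep the standard frame for such analyses: stop at the first removal of an optimal node, and compare the optimum with the same set minus that node. This frame appears in Khuller and Saha (2009), in Fraudar (Hooi et al. 2016), and for supermodular objectives in Chekuri, Quanrud, and Torres (2022). Bengali et al. (2025) use it for non-convex hyperedge rewards, peeling by monotone upper bounds on the marginal loss. However, these results do not apply to FlowScope, whose numerator is in general neither monotone nor supermodular.

For transaction networks, Jiang et al. (2026) peel sources and sinks under a density defined by maximum flow. Their objective has no imbalance penalty, and their algorithm is different. Our contribution is confined to the step inside the standard frame, where one flow argument replaces both weight lemmas.

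## Problem Formulation

Let $V=X\cup W\cup Y$ be a finite set of accounts, split into nonempty layers of sources, middle accounts and destinations. Edges run from $X$ to $W$ and from $W$ to $Y$, and edge $(i,j)$ has amount $e_{ij}\ge0$. For $S\subseteq V$ write $M=S\cap W$, and likewise $M'$ and $M^*$ for $S'$ and $S^*$. Fix $\lambda\ge0$.

### The metric

Let $d_i^-(S)$ and $d_i^+(S)$ be the total amounts that $v_i$ receives from $S$ and sends to $S$. Table 1 gives each account a *capacity* $f_i$ and a *charge* $q_i$. Both are nondecreasing in $S$.

| Account | Capacity $f_i(S)$ | Charge $q_i(S)$ |
|---|---|---|
| middle | $\min\{d_i^-(S),d_i^+(S)\}$ | $\max\{d_i^-(S),d_i^+(S)\}$ |
| source or destination | its degree $d_i^-(S)+d_i^+(S)$ | $0$ |

*Table 1: The first row is from Li et al. The second row is our convention.*

With this convention, the two formulas for the FlowScope weight become one:

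$$w_i(S)=f_i(S)-\frac{\lambda}{1+\lambda}\,q_i(S). \tag{1}$$

Put $F(S)=\sum_{v_i\in M}f_i(S)$ and $Q(S)=\sum_{v_i\in S}q_i(S)$.

**Definition 1** (Anomalousness). The score of a nonempty set $S$ is $g(S)=P(S)/|S|$, where

$$P(S)=(1+\lambda)F(S)-\lambda Q(S)=(1+\lambda)\sum_{v_j\in M}w_j(S). \tag{2}$$

**Interpretation of $F$ as a flow:** A *routing* in $S$ sends nonnegative amounts along source–middle–destination paths inside $S$, loading no edge beyond $e_{ij}$. The paths containing a node $v_i$ carry at most $f_i(S)$ in total, because each uses an edge at $v_i$, and one on each side if $v_i$ is a middle account. Conversely, each middle account can forward $f_i(S)$ from its in-edges to its out-edges. All of them can do so at once, since no two share an edge. Hence *$F(S)$ is the largest total amount of a routing in $S$.*

### The algorithm: FlowScope

Start with $S=V$. While $S$ meets all three layers, remove a node of minimum weight $w_i(S)$, breaking ties arbitrarily. Return the set $\hat S$ of highest score among all sets visited, including the first and the last.

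## Theoretical Analysis

Let $S^*$ maximize $g$ over the nonempty subsets of $V$.[^1] Let $S'\supseteq S^*$ be the current set when FlowScope first selects a node of $S^*$ for removal. Define

$$\varepsilon=\max_{v_i\in S^*}\{q_i(V)-q_i(S^*)\}.$$

Outer accounts contribute zero to this maximum. Counting their camouflage too would only weaken the bound.

**Theorem 1** (Approximation Bound; Li et al. 2020). *On a three-layer graph, with $S^*$, $S'$ and $\varepsilon$ as above,*

$$g(\hat S)\ \ge\ \frac{|M'|}{|S'|}\,\bigl(g(S^*)-\lambda\varepsilon\bigr).$$

*Proof.* Let $v_i\in S^*$ be the node removed from $S'$, and let $T=S^*\setminus\{v_i\}$.

Take a maximum routing in $S^*$ and cancel the paths containing $v_i$. They carry at most $f_i(S^*)\le f_i(S')$, and what remains is a routing in $T$. The deletion also refunds the charge $q_i(S^*)\ge q_i(S')-\varepsilon$ and raises no other charge. Thus

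$$F(S^*)-F(T)\le f_i(S'),\qquad Q(S^*)-Q(T)\ge q_i(S')-\varepsilon. \tag{3}$$

Therefore

$$
\begin{aligned}
g(S^*)&\le P(S^*)-P(T) &&\text{since } P(T)\le(|S^*|-1)\,g(S^*),\\
&\le(1+\lambda)\,w_i(S')+\lambda\varepsilon &&\text{by (1), (2) and (3)},\\
&\le P(S')/|M'|+\lambda\varepsilon &&\text{by (2), as } v_i \text{ is lightest in } S'.
\end{aligned}
$$

Here $M'\neq\emptyset$ because the loop is still running. Finally, $P(S')=|S'|\,g(S')\le|S'|\,g(\hat S)$. ∎

The second guarantee of Li et al. is a rearrangement of the first.

**Theorem 2** (Laundered Money per Account; Li et al. 2020). *In the same setting, suppose $F(S^*)>0$. Let $n_0=|S^*|$ and $\eta=(Q(S^*)-F(S^*))/F(S^*)$. If $\lambda\eta<1$, then*

$$\frac{F(S^*)}{n_0}\ \le\ \frac{1}{1-\lambda\eta}\left(\frac{|S'|}{|M'|}\,g(\hat S)+\lambda\varepsilon\right).$$

*Proof.* By (2), $g(S^*)=(1-\lambda\eta)F(S^*)/n_0$. Substitute this into Theorem 1. ∎

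## Examples

The proofs above are complete. This section answers two further questions: whether the constants can be improved, and whether the bound survives a longer chain.

### Tightness: one middle layer (Q1)

We adapt the familiar bad instances for peeling, which place a dense core beside many small components (see Gudapati, Malaguti, and Monaci 2021). Fix $\lambda>0$ and $\varepsilon\ge0$. For $n\ge4$ put $b=1-1/n+\lambda\varepsilon$.

The *core* $R$ has a source $a$, a destination $c$, and $n$ middle accounts that each receive $b$ from $a$ and send $b$ to $c$. Add $n^2$ disjoint three-node *decoy* paths with unit amounts. One decoy source $a'$ also sends $\varepsilon$ to each middle account of $R$.

**The core is optimal:** We have $g(R)=bn/(n+2)\ge1/2$. Suppose $S$ contains $p$ whole decoys and $j$ middle accounts of $R$ with positive weight. Then $P(S)\le bj+p$.

- If $j=0$, then $|S|\ge3p$, so $g(S)\le1/3$.
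- If $j>0$, then $S$ contains $c$ and one of $a,a'$, so $|S|\ge(j+2)+2p$. Since $bj\le(j+2)\,g(R)$ and $p\le2p\,g(R)$, we get $g(S)\le g(R)$.

So we may take $S^*=R$, whose camouflage is exactly $\varepsilon$.

**FlowScope removes it first:** The middle accounts of $R$ have $(1+\lambda)w_i=1-1/n$. While any of them remains, every other node is strictly heavier. They are therefore the first $n$ nodes removed, and $S'=V$. Until they are gone, the score is at most $(n^2+n)/(3n^2)$. Afterwards it is at most $1/3$. Hence

$$\frac13+\frac1{3n}\ \ge\ g(\hat S)\ \ge\ \frac{n^2+n}{3n^2+n+2}\left(\frac{bn}{n+2}-\lambda\varepsilon\right),$$

where the right side is the bound of Theorem 1. Both sides tend to $1/3$ as $n\to\infty$. So the bound cannot be multiplied by a constant above $1$. Taking $\varepsilon>0$ shows that $\lambda\varepsilon$ cannot be multiplied by a constant below $1$.

### Longer transfer chains (Q2)

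For four layers, Li et al. use two copies of $W$, measure degrees between consecutive layers, and sum (2) over both copies. Let $M'$ count the nodes of $S'$ in both copies.

Take $\lambda=4$ and three disjoint four-node paths, with amounts $(7,10,10)$, $(1,1,1)$ and $(1,1,1)$. Copying $W$ adds two isolated nodes per path, giving $18$ nodes, of which $12$ are middle nodes. The whole paths contribute $5$, $2$ and $2$ to $P$, and a proper part of a path contributes at most $0$. So the first path is optimal, with score $5/4$ and $\varepsilon=0$.

The first middle account on that path has weight $-1$, the only negative weight, so it is removed first. The starting set scores $9/18$, and every later set scores at most $1/2$. Thus

$$g(\hat S)=\frac12<\frac56=\frac{12}{18}\cdot\frac54,$$

and the literal four-layer analogue of Theorem 1 is false. Li et al. state their theorem only for three layers, so this does not contradict it.

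## Conclusion

On three-layer graphs, the numerator of the FlowScope metric is a maximum flow minus per-account charges. Deleting an optimal account loses at most its capacity and refunds at least its charge. Up to the camouflage term, the net loss is at most $1+\lambda$ times the weight that FlowScope sees. Optimality and the greedy rule then give the original guarantee in three inequalities.

[^1]: A set that misses a layer has $F=0$ and so scores at most $0$. Hence if $g(S^*)>0$, then $S^*$ meets every layer and $S'$ exists. If $g(S^*)=0$, the theorem holds whenever $S'$ exists. Restricting the optimum to sets that meet every layer does not affect the theorem. A nonnegative restricted optimum is also an unrestricted one. If the restricted optimum is negative, some middle account has negative weight at every step, so FlowScope ends at $X\cup Y$, whose score $0$ exceeds the bound.
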